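\documentclass[aps,nofootinbib]{revtex4}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Complexity of the exact multiplicity for driven systems with bounded relaxation steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The maximum configuration entropy of a driven system is obtained from a multiplicity, the number of histories that are compatible with given histograms.
For sample space reducing (SSR) processes, Hanel and Thurner found this number to be a product of binomial and multinomial coefficients, whatever the driving rates.
Here we ask how far exact results of this kind extend when one relaxation step can descend at most $\Delta$ of the $W$ states.
The answer is governed by the relaxation depth, $\tau=\lceil (W-1)/\Delta\rceil$, which equals one for the original process.
For arbitrary driving, the multiplicity of $N$ samples can be computed in time $(N+W)^{O(\tau)}$.
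We prove that, under the exponential time hypothesis, the exponent cannot be lowered to $o(\tau)$, even for slow driving.
For unbounded depth, the slowly driven problem is \#P-complete.
Both statements rest on an unconditional reduction, which expresses any ensemble with state-wise weights through polynomially many multiplicities of no greater depth.
The bounds concern exact counting. Randomized approximation remains efficient.
\end{abstract}

\maketitle

\section{Introduction}

The multiplicity of a histogram is the number of histories that produce it.
For independent samples it is a multinomial coefficient, and Stirling's formula turns it into the Boltzmann--Gibbs--Shannon entropy.
For processes with memory the count has to be redone.
This has been achieved for \textit{sample space reducing} (SSR) processes \cite{SSR}, which run down a staircase of $W$ states and are lifted up again by a driving process.
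Slow driving was treated in \cite{Three}; see \cite{Korbel} for a recent review.
For arbitrary driving, Hanel and Thurner \cite{HT} obtained
\begin{equation}
M(k^*,k)=\binom{R}{k^*}\prod_{j=2}^{W}\binom{\sum_{s<j}k^*_s}{k_j-k^*_j}\quad .
\label{HTformula}
\end{equation}
Here $k_j$ counts the visits to state $j$, $k_j^*$ counts the driving events in that state, and $R=\sum_j k_j^*$.
Their entropy functional and its Legendre structure are derived from this formula.
They also anticipate that richer driven systems will lead to longer expressions, but to no obstacle of principle.

Equation~(\ref{HTformula}) presumes that every lower state can be reached in one step.
In many dissipative systems, however, a single event releases only a bounded amount of energy.
Here we study the simplest such modification, in which a step descends at most $\Delta$ states.
The least number of steps from the top state to the ground state is then
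\begin{equation}
\tau=\left\lceil \frac{W-1}{\Delta}\right\rceil\quad ,
\end{equation}
which we call the \textit{relaxation depth}.
Equation~(\ref{HTformula}) is the case $\tau=1$.
The probability of a histogram still factorizes into a multiplicity and an explicit sequence probability.
What changes is the cost of finding the multiplicity.
With $N=\sum_j k_j$ samples, and with $N+W$ as the size of the input, we obtain three results:
\begin{itemize}
\item An \textit{upper bound}. For arbitrary driving, the multiplicity can be computed exactly in time $(N+1)^{2\tau}\,{\rm poly}(N+W)$ (Theorem~\ref{thm:upper}).
\item A \textit{reduction between ensembles}. Consider slowly driven runs that start in the top state. Sum the multiplicity over all histograms, with an arbitrary weight for the occupation number of each state. This sum can be found in polynomial time from single multiplicities of depth at most $\tau$ (Theorem~\ref{thm:ensemble}).
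\item A \textit{lower bound}. Already for slow driving, computing the multiplicity is \#P-complete. Under the exponential time hypothesis (ETH) \cite{IP}, it cannot be done in time $f(\tau)(N+W)^{o(\tau)}$ for any computable function $f$ (Theorem~\ref{thm:lower}).
\end{itemize}
Under ETH, the optimal exponent is therefore proportional to the relaxation depth.

The closest earlier work concerns permutations with interval restrictions \cite{DGH}.
Up to explicit factors, the multiplicities in our lower bound are permanents of \textit{monotone} matrices.
These are 0/1 matrices whose rows are intervals with non-decreasing endpoints.
The complexity of such permanents was left open by Dyer, Jerrum, and M\"uller \cite{DJM}, and Liu and Meng recently proved that computing them is \#P-complete \cite[Corollary 1.2]{LM}.
That statement does not cover slow driving, where every visit to a state is followed by a step out of the same state.
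This ties the rows of the matrix to its columns, so that one of the two boundaries of the band cannot be chosen freely.
Nor does \#P-completeness determine the exponent for a given depth.
Tight exponents for counting perfect matchings are known for arbitrary graphs of given clique-width \cite{CM}, a much wider class.
To our knowledge, neither hardness for slow driving nor a tight dependence on the depth was known.
The latter carries over to monotone permanents.

Several of our tools are borrowed.
Counting modulo primes and interpolation go back to Valiant \cite{ValiantPer,ValiantEnum}.
The use of Weil's bound to generate a group from linear polynomials follows Chung and Wan \cite{Chung,Wan}.
Encoding vertices by numbers with distinct sums is a standard device in parameterized lower bounds, see, e.g., \cite{JKMS}.
The main new step is the reduction between ensembles.

\section{The Sample Space of Driven Systems with Bounded Steps}

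Let the states be $1,\dots,W$, with $W\geq2$, and fix an integer $\Delta\geq1$.
From a state $j>1$ the system can relax to
\begin{equation}
\Omega_\Delta(j)=\{\,i:\ \max(1,j-\Delta)\leq i<j\,\}\quad .
\end{equation}
For $\Delta\geq W-1$ these are the nested sample spaces of \cite{HT}.
For smaller $\Delta$ they form a window that slides down the staircase.
A \textit{run} is a non-empty decreasing sequence of states whose steps have size at most $\Delta$.

\subsection{Slowly Driven Processes}

Under slow driving, a new run begins only after the previous one has reached the ground state, $1$.
We write $M_\Delta(k)$ for the number of ordered $R$-tuples of runs that end in state $1$ and together visit each state $i$ exactly $k_i$ times. Here $R=k_1$.

For the lower bound it will be enough to consider histograms with $k_W=k_1$.
We call these histograms \textit{anchored}.
A run visits each state at most once, so all runs then lead from $W$ to $1$.
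We call such runs \textit{complete}.
Following \cite{HT}, we can display them in a table, with one row per run and a ``$*$'' for each visit.
An example with $W=7$ and $\Delta=2$ is
\begin{equation}
\begin{array}{c|c|c|c|c|c|c|c}
 i & 7 & 6 & 5 & 4 & 3 & 2 & 1\\
\hline
{\rm run}\ 1 & * & - & * & - & * & - & *\\
{\rm run}\ 2 & * & * & - & * & - & * & *\\
{\rm run}\ 3 & * & - & * & * & - & * & *\\
\hline
 k_i & 3 & 1 & 2 & 2 & 1 & 2 & 3
\end{array}
\end{equation}
Thus $M_\Delta(k)$ counts the tables with given column sums in which no row has $\Delta$ consecutive blanks.
Without the last condition the columns could be rearranged independently, which would give $\prod_i\binom{R}{k_i}$.

\subsection{Processes with Arbitrary Driving}

In general, a run starts in state $i$ with a prior probability $q_i>0$.
In a state $j>1$ it ends with probability $1-\lambda_j$.
Otherwise it moves to $i\in\Omega_\Delta(j)$, with probability $q_i/Q^\Delta_j$, where $Q_j^\Delta=\sum_{i\in\Omega_\Delta(j)}q_i$.
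In state $1$ it always ends.

Let $M_\Delta(k^*,k)$ be the number of ordered $R$-tuples of runs with $k_j$ visits to $j$ and $k_j^*$ endpoints in $j$.
We assume $0\leq k_j^*\leq k_j$ and $k_1^*=k_1$, since otherwise this number is zero.
Slow driving corresponds to $k^*=(R,0,\dots,0)$.
The first $R$ runs of the process have the histograms $k^*$ and $k$ with probability $P=M_\Delta(k^*,k)\,G$, where
\begin{equation}
G=\prod_{i=1}^W q_i^{k_i}\prod_{j=2}^W(1-\lambda_j)^{k_j^*}\left(\frac{\lambda_j}{Q_j^\Delta}\right)^{k_j-k_j^*}\quad .
\label{G}
\end{equation}
As in \cite{HT}, the rates and the priors enter only through $G$.

\section{The Multiplicity of Arbitrarily Driven Processes}

\subsection{Multiplicity as a Matching Problem}

We record a tuple of runs by successor lists, as is usual for Markov chains \cite{Whittle}.
One word, of length $R$, lists the starting states.
For each state $j$, a word of length $k_j$ lists what follows the successive visits to $j$.
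Its letters are states in $\Omega_\Delta(j)$, or ``$\bullet$'' if the run ends.
The word of $j$ contains $k_j^*$ bullets, and the letter $i$ occurs $k_i$ times in all words together.

Conversely, every collection of words with these properties comes from exactly one tuple, which we find by reading the words.
Each visit to $i$ uses up a letter $i$, so the word of $i$ is never too short.
Every run ends, because its states decrease.
Finally, no letters are left over.
Indeed, the starting word is read completely.
If the words of all states above $i$ are also read completely, then $i$ is visited $k_i$ times, and so its word is read completely too.

The bullets can be placed in $\prod_j\binom{k_j}{k_j^*}$ ways.
We call the other positions in the word of $j$ the \textit{departures} from $j$, and the positions in the starting word the \textit{restarts}.
We label the $k_i$ copies of the letter $i$ and call them the \textit{arrivals} at $i$.
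Let $\Pi$ be the number of bijections from departures and restarts to arrivals in which each departure from $j$ is matched with an arrival in $\Omega_\Delta(j)$.
Dividing by the $\prod_i k_i!$ labellings gives
\begin{equation}
M_\Delta(k^*,k)=\frac{\Pi}{\prod_j k_j^*!\,(k_j-k_j^*)!}\quad .
\label{matching}
\end{equation}
For $\tau=1$ we can match the departures in increasing order of $j$.
Those from $j$ find $\sum_{s<j}k_s^*$ free arrivals, and Equation~(\ref{HTformula}) follows.

For slow driving and anchored $k$, the restarts must be matched with the arrivals at $W$. Hence
\begin{equation}
M_\Delta(k)=\frac{{\rm per}\,A}{\prod_{j\geq2}k_j!}\quad .
\label{monotone}
\end{equation}
The matrix $A$ has $k_j$ rows for each state $j>1$ and $k_i$ columns for each state $i<W$.
An entry is $1$ if $0<j-i\leq\Delta$, and $0$ otherwise.
This is the monotone matrix mentioned in the Introduction.

\subsection{Sweeping Across the Staircase}

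To compute $\Pi$, we cut the staircase into layers.
Write $i-1=(\ell-1)\Delta+\pi$, with a layer $\ell\in\{0,\dots,\tau\}$ and a position $\pi\in\{1,\dots,\Delta\}$.
Then $(\ell',\pi')$ is accessible from $(\ell,\pi)$ exactly if
\begin{equation}
\ell'=\ell\ \ {\rm and}\ \ \pi'<\pi\ ,\qquad{\rm or}\qquad \ell'=\ell-1\ \ {\rm and}\ \ \pi'\geq\pi\quad .
\label{layers}
\end{equation}
Process all departures and arrivals in order of increasing $\pi$, with departures first when positions are equal.
A departure in layer $\ell$ can then be matched with any earlier arrival in layer $\ell$, with any later arrival in layer $\ell-1$, and with nothing else.

It is therefore enough to remember two kinds of counters.
Let $u_\ell$, for $0\leq\ell\leq\tau$, be the number of processed arrivals in layer $\ell$ that are still unmatched.
Let $v_\ell$, for $1\leq\ell\leq\tau$, be the same number for departures.
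They are updated as follows:
\begin{itemize}
\item A departure in layer $\ell$ either takes one of the $u_\ell$ arrivals, which gives a factor $u_\ell$ and lowers $u_\ell$ by one, or it raises $v_\ell$ by one.
\item An arrival in layer $\ell$ either takes one of the $v_{\ell+1}$ departures, which gives a factor $v_{\ell+1}$ and lowers $v_{\ell+1}$ by one, or it raises $u_\ell$ by one. Here $v_{\tau+1}=0$.
\end{itemize}
At the end we require all $v_\ell$ to vanish.
The $R$ remaining arrivals are matched with the restarts in $R!$ ways.
Every bijection is counted once.
There are at most $2N$ updates and $(N+1)^{2\tau+1}$ counter vectors, and all numbers have polynomially many digits.
The procedure is a special case of counting matchings at bounded clique-width \cite{MRAG}, and it gives the upper bound.

\begin{theorem}\label{thm:upper}
For arbitrary driving, $M_\Delta(k^*,k)$ can be computed in time $(N+1)^{2\tau}\,{\rm poly}(N+W)$.
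\end{theorem}

\section{From Single Histograms to Weighted Ensembles}

From now on the driving is slow.
Fix $W\geq3$, $\Delta$, and $R\geq1$, and let $I=\{2,\dots,W-1\}$ be the set of interior states.
Given weights $\psi_i:\{0,\dots,R\}\to\mathbb Z$, define
\begin{equation}
Z(\psi)=\sum_{k:\ k_1=k_W=R}M_\Delta(k)\prod_{i\in I}\psi_i(k_i)\quad .
\label{Z}
\end{equation}
Exponential weights give a canonical ensemble of independent runs.
General weights describe runs that interact whenever they share a state.
The sum has exponentially many terms.
We will show that it can nevertheless be found from polynomially many multiplicities.

By a \textit{query} we mean the evaluation of $M_{\Delta'}(k')$ for an anchored histogram $k'$ on a staircase of $W'$ states whose depth is at most $\tau$.
Queries are written in unary, so a polynomial-time procedure only makes queries with $N'+W'$ polynomially bounded.
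We repeatedly use a standard consequence of the Chinese remainder theorem.
An integer of at most $L$ bits can be recovered from its residues modulo the first $L+1$ primes above any bound $B$, and these primes have size ${\rm poly}(L,B)$.

\subsection{Refining the Staircase}

Let $g(t)=\sum_x\prod_{i\in I\cap x}t_i$, where $x$ ranges over the complete runs.
Then $M_\Delta(k)$ is the coefficient of $\prod_{i\in I}t_i^{k_i}$ in $g^R$.
We also use the polynomial
\begin{equation}
\eta(s)=\sum_{x}\ \prod_{i\in I\cap x}(1-s_i)\prod_{i\in I\setminus x}s_i\quad .
\end{equation}
It has degree at most one in each variable, and the absolute values of its coefficients add up to at most $3^W$.
The run that visits every state is allowed, so $\eta(0)=1$.
For $s_i=1/(1+t_i)$ we have $g(t)=\eta(s)\prod_{i\in I}(1+t_i)$.
Consequently, for every positive integer $X$,
\begin{equation}
g(t)^X=\sum_{n\in\{0,\dots,X\}^I}c_n(X)\prod_{i\in I}(1+t_i)^{X-n_i}\quad ,
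\label{expand}
\end{equation}
where $c_n(X)$ is the coefficient of $\prod_i s_i^{n_i}$ in $\eta^X$.
Now $\eta^X=\sum_m\binom Xm(\eta-1)^m$, and $\eta-1$ has no constant term.
Hence, for fixed $n$, \textit{the coefficient $c_n(X)$ is a polynomial in $X$ of degree at most $\sum_i n_i$}.

For functions $f_i:\{0,\dots,R\}\to\mathbb Z$, set
\begin{equation}
Y(f)=\sum_{n\in\{0,\dots,R\}^I}c_n(R)\prod_{i\in I}f_i(R-n_i)\quad .
\label{Y}
\end{equation}
Taking coefficients in Equation~(\ref{expand}) shows that
\begin{equation}
Z(\psi)=Y(\hat\psi)\quad,\qquad \hat\psi_i(x)=\sum_{u=0}^{x}\binom xu\psi_i(u)\quad .
\label{ZY}
\end{equation}
It is therefore enough to compute $Y(f)$ for arbitrary $f$.

To see what a query can provide, we replace each interior state by a cluster of $E$ states.
The new staircase has
\begin{equation}
W'=1+2E(W-1)\quad,\qquad \Delta'=2E\Delta+E\quad ,
\end{equation}
so its depth is at most $\tau$.
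The cluster of $i\in I$ consists of the states $1+2E(i-1)+e$, with $0\leq e<E$.
The clusters of $1$ and $W$ are the single states $1$ and $W'$.
States outside the clusters receive no visits.

For $i>i'$, the distance between a state in the cluster of $i$ and a state in the cluster of $i'$ differs from $2E(i-i')$ by less than $E$.
It is smaller than $\Delta'$ if $i-i'\leq\Delta$, and larger than $\Delta'$ otherwise.
All downward steps within a cluster are allowed.
A complete run on the clusters is thus a complete run of the old staircase, together with a non-empty subset of each cluster that it visits.
In $g$, this amounts to replacing $1+t_i$ by $\prod_e(1+t_{i,e})$.
Suppose that there are $X$ runs, and that the $e$-th state in the cluster of $i$ is visited $k'_{i,e}$ times.
Equation~(\ref{expand}) then gives
\begin{equation}
M_{\Delta'}(k')=\sum_{n\in\{0,\dots,X\}^I}c_n(X)\prod_{i\in I}\prod_{e=0}^{E-1}\binom{X-n_i}{k'_{i,e}}\quad .
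\label{query}
\end{equation}
One query therefore evaluates a sum like Equation~(\ref{Y}), with any products of binomial coefficients as weights.
Shorter products are padded with factors $\binom x0=1$.

\subsection{Weights with Prescribed Zeros}

Products of binomial coefficients $\binom xk$ can only vanish on an initial interval of values of $x$.
To place zeros elsewhere, we increase the number of runs, divide binomial coefficients modulo a prime, and then extrapolate back to $R$ runs.

\begin{lemma}\label{lem:split}
Let $f_i(x)=\prod_{j=0}^{J}(x-j)^{a_{ij}}$, with integers $J,a_{ij}\geq0$, and let $a=\sum_{i,j}a_{ij}$.
Then $Y(f)$ can be computed from queries in time ${\rm poly}(W,\Delta,R,J,a)$.
\end{lemma}

\textit{Proof.}
Keep the range of summation in Equation~(\ref{Y}) fixed, and define
\begin{equation}
\Phi(X)=\sum_{n\in\{0,\dots,R\}^I}c_n(X)\prod_{i\in I}f_i(X-n_i)\quad .
\end{equation}
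This is a polynomial in $X$ of degree at most $d=WR+a$, and $\Phi(R)=Y(f)$.
By interpolation, it is enough to find $\Phi(X)$ at the $d+1$ consecutive integers starting with $R+J+1$.
Each of these values is an integer of modulus at most $3^{WX}X^a$.
So it is enough to find it modulo primes $p>X$ of polynomial size.

Fix such an $X$ and $p$. For integers $0\leq x\leq X$, consider the product of binomial coefficients
\begin{equation}
F_i(x)=\binom{x}{X-R}^{p-1}\prod_{j=0}^{J}\left[\binom{x}{j+1}\binom xj^{p-2}\right]^{a_{ij}}\quad .
\label{F}
\end{equation}
If $x<X-R$, then $F_i(x)=0$.
If $x\geq X-R$, then $J+1\leq x<p$, and every binomial coefficient in Equation~(\ref{F}) is invertible modulo $p$.
By Fermat's little theorem, the first factor is then congruent to $1$, and the bracket to $\binom{x}{j+1}/\binom xj=(x-j)/(j+1)$.
In this range, therefore,
\begin{equation}
F_i(x)\prod_{j}(j+1)^{a_{ij}}\equiv f_i(x)\pmod p\quad .
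\end{equation}
Each $F_i$ has at most $E=(p-1)(a+1)$ factors.
Use their lower entries as the visit numbers $k'_{i,e}$ in Equation~(\ref{query}).
All terms in which some $n_i$ exceeds $R$ vanish, and we obtain
\begin{equation}
\Phi(X)\equiv M_{\Delta'}(k')\prod_{i,j}(j+1)^{a_{ij}}\pmod p\quad .
\end{equation}
This is a single query of polynomial size. \hfill$\square$

\subsection{Arbitrary Weights}

Modulo a large enough prime, the weights of Lemma~\ref{lem:split} are completely general.
To see this we use Weil's bound in the following form \cite[Theorem 5.41]{LN}.
Let $\chi$ be a multiplicative character of $\mathbb F_p$ of order $m>1$, with $\chi(0)=0$.
Let $U$ be a monic polynomial of positive degree that is not an $m$-th power and has $d$ distinct roots.
Then $|\sum_{j\in\mathbb F_p}\chi(\alpha\, U(j))|\leq(d-1)\sqrt p$ for every $\alpha\in\mathbb F_p$.

\begin{lemma}\label{lem:weil}
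Let $p>4(R+1)^2$ be prime.
For every $f:\{0,\dots,R\}\to\mathbb F_p$ one can find, in time ${\rm poly}(p)$, exponents $a_j\in\{0,\dots,p-1\}$ such that
$f(x)=\prod_{j=0}^{p-1}(x-j)^{a_j}$ in $\mathbb F_p$ for all $x\in\{0,\dots,R\}$.
\end{lemma}

\textit{Proof.}
We claim that the vectors $(x-j)_{0\leq x\leq R}$, for $R<j<p$, generate the group $(\mathbb F_p^\times)^{R+1}$.
If they do not, some non-trivial character of this group equals $1$ on all of them.
Fix a character $\chi$ of $\mathbb F_p^\times$ of order $p-1$.
There are then exponents $0\leq b_x<p-1$, not all zero, with
\begin{equation}
\prod_{x=0}^R\chi(x-j)^{b_x}=1\qquad{\rm for\ all}\ R<j<p\quad .
\end{equation}
The left-hand side is $\chi(\alpha\, U(j))$, where $U(j)=\prod_x(j-x)^{b_x}$ and $\alpha=(-1)^{\sum_x b_x}$.
The polynomial $U$ has at most $R+1$ distinct roots and is not a $(p-1)$-th power.
In its character sum, $p-R-1$ terms equal $1$, and the other $R+1$ terms have modulus at most $1$.
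Weil's bound gives $p-2(R+1)\leq R\sqrt p$.
This is impossible for $\sqrt p>2(R+1)$, and the claim follows.

A function without zeros thus has the required form, with $a_j=0$ for $j\leq R$.
To find the exponents, tabulate discrete logarithms and solve a linear system modulo $p-1$, which takes polynomial time \cite{KB}.
If $f$ has zeros, first replace these values by $1$ and represent the resulting function.
Then multiply by $(x-j)^{p-1}$ for each zero $j$ of $f$. \hfill$\square$

\medskip
We can now combine the two lemmas.
Suppose that $|\psi_i(u)|\leq2^B$ for all $i$ and $u$, so that $|Z(\psi)|\leq2^{W(R+B)}$.
For a prime $p>4(R+1)^2$, Lemma~\ref{lem:weil} gives products of linear factors $f_i$ that agree with $\hat\psi_i$ modulo $p$ on $\{0,\dots,R\}$.
By Equations~(\ref{Y}) and (\ref{ZY}), $Z(\psi)\equiv Y(f)\pmod p$.
Lemma~\ref{lem:split}, with $J=p-1$ and $a\leq Wp^2$, computes the integer $Y(f)$.
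Repeating this for polynomially many primes determines $Z(\psi)$.

\begin{theorem}\label{thm:ensemble}
For arbitrary integer weights of at most $B$ bits, the ensemble sum $Z(\psi)$ can be computed in time ${\rm poly}(W,\Delta,R,B)$ from slowly driven multiplicities of anchored histograms.
All staircases used have depth at most that of the original one.
\end{theorem}

\section{The Lower Bound for Slowly Driven Processes}

The weights allow us to steer the runs.
We first confine them to a layered network, and then let the occupation numbers in this network represent the vertices of a graph.

\subsection{Runs on Layered Networks}

A \textit{layered network} of height $T\geq2$ consists of linearly ordered layers of sites, $L_T,\dots,L_0$.
The layer $L_T$ contains only the top site, and $L_0$ contains only the ground site.
All other sites are called interior.
For each $\ell\geq1$, we cut $L_\ell$ into consecutive non-empty blocks $A_1,A_2,\dots$, and $L_{\ell-1}$ into equally many consecutive non-empty blocks $B_1,B_2,\dots$.
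An arc leads from every site of $A_b$ to every site of $B_b$.
An interior layer is thus cut in two ways, once for incoming and once for outgoing arcs.
A \textit{path} follows arcs from the top to the ground.

Given integer weights $\psi_a$ for the interior sites, the \textit{network sum} is the sum of $\prod_a\psi_a(k_a)$ over all ordered $R$-tuples of paths.
Here $k_a$ is the number of paths through $a$.

\begin{lemma}\label{lem:network}
The network sum can be computed from ensemble sums $Z$ on a staircase of depth at most $T$, in time polynomial in $R$, the number of sites, and the bit length of the weights.
\end{lemma}

\textit{Proof.}
We order all sites in one list, starting with the top site.
Once the layers $L_T,\dots,L_\ell$ have been listed, insert each block $B_b$ of $L_{\ell-1}$ directly after the last site of the corresponding block $A_b$ of $L_\ell$.
The two layers then appear in the order
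\begin{equation}
A_1,\ B_1,\ A_2,\ B_2,\ \dots\quad ,
\label{interlace}
\end{equation}
and later insertions do not change this.
Let $\Delta$ be the number of sites, and let $\pi(a)\in\{1,\dots,\Delta\}$ be the rank of $a$ in the final list.
Place $a\in L_\ell$ at the level $\ell\Delta+\pi(a)$, and shift all levels so that the ground site is state $1$.
The top site is the highest state, $W$.
It has rank $1$, so $W-1\leq T\Delta$, and the depth is at most $T$.
States that are not sites receive the weight $1$ for zero visits and the weight $0$ otherwise.
Only runs on the sites then contribute to $Z$.

For a site $a$, let ${\rm out}(a)$ be the index of its $A$-block and ${\rm in}(a)$ the index of its $B$-block.
These indices lie between $1$ and $\Delta$.
By Equations~(\ref{layers}) and (\ref{interlace}), a step $a\to a'$ either stays in its layer, or descends one layer and satisfies ${\rm in}(a')\geq{\rm out}(a)$.
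The descending steps with ${\rm in}(a')={\rm out}(a)$ are exactly the arcs, and every arc is an allowed step.

To remove the other steps, give each interior site the charge $\xi(a)=\Delta+{\rm in}(a)-{\rm out}(a)$, which lies between $1$ and $2\Delta$.
Let $a_0,\dots,a_m$ be a complete run on the sites.
Since ${\rm out}(a_0)={\rm in}(a_m)=1$, its total charge is
\begin{equation}
\sum_{t=1}^{m-1}\xi(a_t)=-\Delta+\sum_{t=1}^{m}\big[\Delta+{\rm in}(a_t)-{\rm out}(a_{t-1})\big]\quad .
\end{equation}
Exactly $T$ steps descend.
For these the bracket is at least $\Delta$, with equality only for arcs.
For every other step it is at least $1$.
The total charge is therefore at least $(T-1)\Delta$, with equality exactly for the paths of the network.

Now replace $\psi_a(u)$ by $\theta^{\xi(a)u}\psi_a(u)$.
Then $Z$ becomes a polynomial in $\theta$ of degree at most $2R\Delta^2$.
Its coefficient of $\theta^{R(T-1)\Delta}$ is the network sum.
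We find this coefficient by interpolating at $\theta=1,\dots,2R\Delta^2+1$. \hfill$\square$

\subsection{Counting Cliques with Runs}

Let $\Gamma$ be a simple graph on the vertices $1,\dots,\nu$, and let $2\leq r\leq\nu$.
We construct a network of height $4r-4$ whose sum counts the cliques of size $r$ in $\Gamma$.

\subsubsection{Vertices as Occupation Numbers}

Take $r$ copies of the vertex set, one for each \textit{color} $c=1,\dots,r$.
The copy of vertex $v$ with color $c$ has the label $y=(c-1)\nu+v$, and $V_c$ denotes the set of labels of color $c$.
With $m=r\nu$, we encode the label $y$ by the number
\begin{equation}
\sigma(y)=y+2my^2\quad .
\end{equation}
The sum $\sigma(y)+\sigma(y')$ determines the unordered pair $\{y,y'\}$.
Indeed, its residue modulo $2m$ determines $y+y'\in\{2,\dots,2m\}$, and the sum then determines $y^2+y'^2$.
We use $R=r\,\sigma(m)$ runs.

\subsubsection{The Network}

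The interior layers consist alternately of \textit{lanes} and of \textit{junctions}.
The top site is connected to a first layer of $r+1$ lanes.
From left to right, these carry the colors $1,\dots,r$, followed by one spare lane.

Then come $2r-3$ rounds.
In round $c+c'-2$, the colors $c<c'$ exchange their positions.
The exchanges of one round involve disjoint pairs of colors, and each color meets its partners in increasing order.
Just before $c$ meets $c'$, color $c$ has therefore moved left $c-1$ times and right $c'-c-1$ times, while color $c'$ has moved left $c-1$ times.
They occupy the adjacent positions $c'-c$ and $c'-c+1$, so the exchange is possible.

Each round adds a layer of junctions and a layer of lanes.
Two lanes that are to be exchanged merge into one junction, which then splits into two lanes with the colors in the opposite order.
Every other lane, including the spare one, passes through a junction of its own to a lane of the same kind.
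Finally, all lanes of the last layer are connected to the ground site.
This is a layered network of height $T=2+2(2r-3)=4r-4$.

We call an occupation number \textit{admissible} in the following cases:
\begin{itemize}
\item For a lane of color $c$, it equals $\sigma(y)$ for some $y\in V_c$.
\item For the junction where $c$ and $c'$ meet, it equals $\sigma(y)+\sigma(y')$ for some $y\in V_c$ and $y'\in V_{c'}$ whose vertices are adjacent in $\Gamma$.
\item For all other interior sites, every number is admissible.
\end{itemize}
An admissible number $u$ has the weight $u!$ on a lane and the weight $R!/u!$ on a junction.
Inadmissible numbers have the weight $0$.

\subsubsection{Evaluating the Network Sum}

Consider a tuple of paths with non-zero weight.
The first layer selects one label of each color.
The number of paths is conserved at every junction.
Where two colors meet, the sum of their codes determines the pair of labels, and labels of different colors are distinct.
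Each color therefore leaves the junction with the label it had on entering.
Moreover, the number at the junction is admissible exactly if the two vertices are adjacent.

Every pair of colors meets, so the selected vertices form a clique.
Conversely, each ordered $r$-tuple of pairwise adjacent vertices defines exactly one admissible histogram.
The spare lanes carry the remaining paths, whose number is non-negative by the choice of $R$.

Paths have a choice only at the top site and at the junctions.
The number of tuples with a given admissible histogram is thus a product of multinomial coefficients,
\begin{equation}
R!\ \prod_{{\rm junctions}\ a}k_a!\ \Big/\prod_{{\rm lanes}\ a}k_a!\quad .
\end{equation}
The weights cancel all dependence on the histogram.
If there are $K$ junctions, we obtain
\begin{equation}
{\rm network\ sum}=(R!)^{K+1}\;r!\;\times\;({\rm number\ of}\ r{\rm \mbox{-}cliques\ in}\ \Gamma)\quad .
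\label{cliques}
\end{equation}

\subsection{Consequences for the Multiplicity}

The network has $O(r^2)$ sites, $R=O(r^4\nu^3)$, and the weights have $O(R\log R)$ bits.
All of these are polynomial in $\nu$, because $r\leq\nu$.
Equation~(\ref{cliques}), Lemma~\ref{lem:network}, and Theorem~\ref{thm:ensemble} thus give an algorithm that counts $r$-cliques in time $\nu^{C}$, using queries of depth at most $4r-4$.
The constant $C$ does not depend on $r$.

Counting the cliques of all sizes is the same as counting the vertex covers of the complementary graph, or the solutions of a monotone 2-SAT formula.
This problem is \#P-complete \cite{ValiantEnum}, so the multiplicity is \#P-hard.
It also lies in \#P, since a tuple of runs can be checked in time polynomial in $N+W$.

ETH states that there is a constant $\epsilon>0$ such that 3-SAT with $n$ variables cannot be solved in time $O(2^{\epsilon n})$ \cite{IP}.
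It implies that the existence of an $r$-clique cannot be decided in time $f(r)\,\nu^{o(r)}$ for any computable $f$ \cite{CHKX}; see also \cite[Theorem 14.21]{Book}.
Suppose that every query could be answered in time $f(\tau)(N+W)^{e(\tau)}$, with $e(\tau)=o(\tau)$.
Our algorithm would then run in time
\begin{equation}
\Big(\max_{\tau\leq4r}f(\tau)\Big)\ \nu^{\,O(1+\max_{\tau\leq4r}e(\tau))}\quad .
\end{equation}
The exponent is $o(r)$, which contradicts ETH.
We have arrived at the main result.

\begin{theorem}\label{thm:lower}
Consider the problem of computing the slowly driven multiplicity $M_\Delta(k)$ exactly, given $\Delta$ and an anchored histogram $k$ in unary.
\begin{enumerate}
\item[(a)] The problem is \#P-complete under polynomial-time Turing reductions.
\item[(b)] Under ETH, it cannot be solved in time $f(\tau)(N+W)^{o(\tau)}$ for any computable function $f$.
\end{enumerate}
\end{theorem}

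Slow driving is a special case of arbitrary driving, so the same lower bounds hold for $M_\Delta(k^*,k)$.
For slow driving with uniform priors, the factor $G$ in Equation~(\ref{G}) is an explicit positive rational number, and the bounds also hold for the exact probability of a histogram.
By Equation~(\ref{monotone}), they hold for the permanents of monotone matrices in which rows and columns sit at points of $\{1,\dots,W\}$ and are joined within a window of length $\Delta$.

\section{Conclusions}

We have determined how far the exact counting behind the maximum configuration principle of \cite{HT} extends to relaxation with bounded steps.
The factorization into multiplicity and sequence probability survives, and the multiplicity remains independent of the driving rates.
The product formula is the first member of a hierarchy indexed by the relaxation depth.
Each fixed depth can be handled in polynomial time, but under ETH the degree of the polynomial cannot grow more slowly than linearly with the depth.
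No formula that can be evaluated in polynomial time covers all depths, unless every problem in \#P can be solved in polynomial time.
One relaxation process, driven only from its ground state, is enough to produce this obstacle.

The result concerns exact values and worst-case histograms.
It does not obstruct estimates of the entropy.
The number $\Pi$ in Equation~(\ref{matching}) is the permanent of a 0/1 matrix.
For every depth, the algorithm of Jerrum, Sinclair, and Vigoda \cite{JSV} therefore estimates the logarithm of a non-zero multiplicity to within $\epsilon$, in randomized time polynomial in $N+W$ and $1/\epsilon$.

Our reduction keeps the depth small, but it uses a large step size and many runs.
It leaves open how the optimal exponent depends on $\Delta$ or on $R$ when one of these is the small parameter.

\end{document}
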